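# A Constant Suboptimality Gap for Mixed Feedback from Small, Slowly Varying Surrogate Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Xi and He synthesize mixed strategies for a zero-sum differential game with commitment delay $h$ from a surrogate stochastic game whose diffusion $\Sigma$ is chosen by the designer. They bound the suboptimality gap by $O(h)$ plus unestimated execution penalties. We show that the penalties cannot be removed, or even replaced by $o(1)$. We construct one scalar game with four actions per player in which the two synthesized strategies have total gap at least $1/100$. This holds on equispaced partitions whenever $h$, $\|\Sigma\|_\infty$ and the Lipschitz constant of $\Sigma$ are below an absolute constant. Within these limits, $\Sigma$ may be degenerate, may depend on time, state and both actions, and may be tuned to the game and to $h$. The Lipschitz restriction has the right order: in the same game, for $L\ge3$ and small $h$, a design of size $O(Lh)$ and Lipschitz constant $O(L)$ has gap $O(1/L+Lh)$.

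## I. Introduction

When Isaacs' condition fails, the players of a zero-sum differential game must randomize. In a digital implementation they draw actions at sampling times and hold them for a commitment delay $h$. Xu, Xi and He [1] compute such strategies from a surrogate game with a small artificial diffusion $\Sigma$. At each sampling time, their Algorithm 1 builds a matrix game from the derivatives of the surrogate value and samples from its saddle point.

### A. Motivations

Theorem 6 of [1] bounds each player's suboptimality by $O(h)$ plus penalties for holding the actions fixed. Remark 4 there attributes the penalties to switching surfaces. It expects them to fall to $O(h)$ when such surfaces are absent or when the matrix games are entropy-regularized. The experiments in [1, Sec. VII-D] are read as confirming an $O(h)$ gap.

Since the diffusion is free, one might hope that a good choice of it gives an unconditional guarantee. We show that no small, slowly varying choice does.

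### B. Challenges

Diffusion smooths a kink of the value function into a layer. If the layer is thin compared with one move, the maximizer profits by jumping across it. If it is thick, the minimizer profits by staying inside it. The first difficulty is to make these regimes overlap, so that no tuning falls between them. We do this with two very different speeds.

The second difficulty is uniformity. The layer can drift and change width, and the surrogate equation is nonconvex and possibly degenerate. The estimates must therefore use no ellipticity constant and no relation between $\Sigma$ and $h$.

### C. Contributions

- **(Lower bound)** In one fixed game with bounded Lipschitz data, every sufficiently small and slowly varying design has total gap at least $1/100$ on all sufficiently fine equispaced partitions (Theorem 1).
- **(Mechanism)** For these designs the local saddle points are unique and completely mixed, so switching is not the cause. The bound survives small errors in the local games, including weak entropy regularization.
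- **(Sharpness)** In the same game, designs of size $O(h)$ that oscillate within each commitment interval achieve any prescribed positive gap for small $h$ (Theorem 2).

Section II discusses earlier work, and Sec. III defines the game. Sections IV and V give the two theorems. The supporting proofs are in the appendices.

## II. Related Works

Mixed-strategy values converge as the delay vanishes [2]. Our question concerns the strategies extracted from an approximate value.

The closest negative results are classical. Barabanova and Subbotin [3] showed that continuous feedback can be strictly weaker than discontinuous feedback. Subbotina [4] showed that a feedback optimal from all initial positions need not exist. Holding the state where a smoothed feedback is indecisive, as we do in thick layers, is in the spirit of [3]. Those results do not settle the present question, since our feedback is randomized, changes with $h$, and may vary on scales far below one move. Losses from holding actions near singular surfaces have been studied in particular pursuit and surveillance games [5], [6]. Theorem 1 instead gives a loss that persists as $h\to0$, uniformly over an infinite-dimensional class of regularizations.

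On the positive side, a small-noise value yields near-optimal strategies when combined with a stochastic guide [7], [8]. Proximal aiming [9] gives near-optimal feedback from a nonsmooth value. These methods do not simply evaluate derivatives at the true state, so our bound does not apply to them. Pham, Zhang and Zhu [10] obtain nearly first-order errors for sampled entropy-regularized feedback, with one controller and nondegenerate noise in the true system.

We borrow two analytic tools: Sturm's sign-change principle in its topological form [11], and the weak Bernstein method [12] based on the theorem of sums [13].

## III. Preliminaries and Problem Formulation

### A. Preliminaries

**Notations.** The value of a matrix game $Q$, with the row player minimizing, is $\operatorname{val}Q$. Vector and matrix inequalities are entrywise. The time to go is $\tau=1-t$. The Clarke gradient $\partial w$ of a Lipschitz function is the convex hull of the limits of its gradients. Constants in $O(\cdot)$ are absolute. For $r\in\mathbb R$, put
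$$P_r(x)=\max_{|p|\le1/2}\big[px+r(\tfrac14-p^2)\big].$$
This equals $x^2/(4r)+r/4$ if $|x|<r$, and $|x|/2$ otherwise.

### B. Zero-Sum Differential Game

**Dynamics and cost.** Fix
$$K=10^6,\qquad \kappa=\frac{K}{2(K+1)},\qquad \gamma=\frac{3\kappa}4,\qquad R=2K^2.$$
Both players choose actions in $U=\{\pm1,\pm K\}$, and the state moves only when their actions agree:
$$(\mathbf G):\quad\begin{cases}\dot x=f(u,v)=u\,\mathbf 1_{\{u=v\}},\qquad x(0)=0,\\[2pt] J=\mathbb E\big[\int_0^1(\gamma-|f(u,v)|)\,dt+g(x(1))\big].\end{cases}$$
Player 1 chooses $u$ and minimizes $J$. Player 2 chooses $v$ and maximizes it.

The function $g$ is even and equals $P_{1/10}$ on $[0,R+1]$. Its derivative falls linearly to zero on $[R+1,R+2]$ and vanishes afterwards. Thus $g$ is bounded, $|g'|\le\frac12$, and $|g''|\le5$ almost everywhere.

**Information and commitment pattern.** The partition is equispaced with mesh $h$, denoted $\bar\pi$ in [1]. At each sampling time the players observe the past, randomize independently, and hold their actions. Decisions are therefore taken at *nodes* $(\tau,x)\in\{h,2h,\dots,1\}\times h\mathbb Z$. Since $U$ is finite, no discretization of the actions is needed.

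**Local games.** With $d_u(p)=|u|-pu$, define
$$A(p)=(\gamma-|f|+pf)_{u,v}=\gamma\mathbf 1\mathbf 1^\top-\operatorname{diag}(d_u(p)),\qquad H(p)=\operatorname{val}A(p).$$
For $|p|<1$, the probability vector $\lambda^p_u=\kappa(1+p\operatorname{sgn}u)/|u|$ equalizes this symmetric matrix:
$$A(p)\lambda^p=H(p)\mathbf 1,\qquad H(p)=\kappa(p^2-\tfrac14).\tag{1}$$

**Proposition 1 (Safe strategies).** *Let $0<r_*\le\frac1{10}$ and $r(\tau)=\max\{\frac1{10}-\kappa\tau,r_*\}$. Start from any reachable node $(\tau,x)$.*

*(i) If player 1 always uses $\lambda^p$ with $p=P'_{r(\tau)}(x)$ at the current node, the remaining expected cost is at most $P_{r(\tau)}(x)+K^2h/r_*$.*

*(ii) Let player 2 use that same rule when $\frac1{10}-\kappa\tau\ge r_*$. At other times, let player 2 use $\lambda^{1/2}$ for $x\ge0$ and $\lambda^{-1/2}$ for $x<0$. Then the remaining expected cost is nonnegative.*

*Proof.* See Appendix A. ∎

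Taking $r_*=\sqrt h$ shows that the value of $\mathbf G$ tends to zero with $h$.

**Surrogate game.** A *design* is a bounded Lipschitz map $\Sigma:[0,1]\times\mathbb R\to[0,\infty)^{U\times U}$. Let $\|\Sigma\|_\infty$ be the supremum of its entries, and $\operatorname{Lip}\Sigma$ their largest Lipschitz constant for the distance $|\tau-\tau'|+|x-x'|$. The surrogate equation of [1] is
$$w_\tau=G(\tau,x,w_x,w_{xx}),\qquad w(0,\cdot)=g,\tag{2}$$
where $G(\tau,x,p,M)=\operatorname{val}\big(A(p)+\tfrac12M\Sigma(\tau,x)\big)$. Throughout, $w$ is any bounded uniformly continuous viscosity solution of (2).

**Definition 1 (Output).** Mixed feedbacks $(\mu,\nu)$ form an *$\eta$-output* if, at every node, there are $(z,p)\in\partial w(\tau,x)$ and $M\in\mathbb R$ such that $Q=A(p)+\frac12M\Sigma(\tau,x)$ satisfies
$$\mu^\top Q\le z+\eta,\qquad Q\nu\ge z-\eta.$$

For a classical solution, Algorithm 1 of [1] produces a $0$-output, with $(z,p,M)=(w_\tau,w_x,w_{xx})$. The definition also admits inexact saddle points and generalized derivatives. Lemma 2 shows that $w$ is Lipschitz for the designs of Theorem 1.

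### C. Problems of Interest

The two suboptimality gaps of [1, Theorem 6] add up to
$$\operatorname{Gap}(\mu,\nu)=\sup_\beta J(\mu,\beta)-\inf_\alpha J(\alpha,\nu),$$
where the deviations $\alpha,\beta$ obey the same commitment pattern. *Can a choice of $\Sigma$ make this quantity vanish with $h$, and how irregular must that choice be?*

## IV. Lower Bound on the Suboptimality Gap

**Theorem 1 (Constant gap).** *There is an absolute constant $\eta>0$ such that, if*
$$h\le\eta,\qquad \|\Sigma\|_\infty\le\eta,\qquad \operatorname{Lip}\Sigma\le\eta,$$
*then every $\eta$-output in $\mathbf G$ satisfies $\operatorname{Gap}(\mu,\nu)\ge1/100$.*

For small $h$, the theorem covers $\Sigma=\varepsilon(h)S$ for any fixed design $S$ and any $\varepsilon(h)\to0$. This includes both vanishing designs tested in [1], namely $0$ and $hf^2$. For such families the surrogate value $w(1,0)$ tends to zero by Lemma 2(ii). The value is therefore approximated correctly, while the strategies remain exploitable.

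The proof has five steps. We first choose a large integer $N$, then a small $\delta>0$, and finally a sufficiently small $\eta\le\delta^2/6$. The hypotheses of Theorem 1 are in force throughout this section.

### A. Step 1: Analyze the Local Games

Part (iii) of the following lemma will show that a layer with a thin core is thin everywhere.

**Lemma 1 (Perturbed local games).** *Let $|p|\le\frac12$, $A=A(p)$ and $H(p)-\delta\le z\le2\delta$.*

*(i) Let $B\ge0$ or $B\le0$. If $\mu^\top(A+B)\le z+\delta$ and $(A+B)\nu\ge z-\delta$, then both $\lambda=\mu$ and $\lambda=\nu$ satisfy*
$$d_u(p)\lambda_u\ge\gamma-O(\delta)\qquad(u\in U).\tag{3}$$

*(ii) Let $0<\theta\le1$. If $B\ge0$ and $\operatorname{val}(A+(1+\theta)B)\le z$, then*
$$\operatorname{val}(A+B)\le z-\tfrac\theta3\big(z-H(p)\big).$$
*For $B\le0$, the same holds with both inequalities on the values reversed.*

*(iii) If $|p|\le\frac1{20}$, $B\ge0$ and $\operatorname{val}(A+B)\le2\delta$, then for all $|q|<\frac12$,*
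$$\operatorname{val}\big(A(q)+\tfrac1{14}(\tfrac14-q^2)B\big)\le\tfrac12H(q).$$

*Proof.* See Appendix B. ∎

### B. Step 2: Estimate the Surrogate Value

Write $q_j=\frac12-jK^{-2}$ for $j=1,2,3$.

**Lemma 2 (Uniform estimates).**

*(i) The function $w$ is Lipschitz. Every $(z,p)\in\partial w$ satisfies $|p|\le\frac12$ and $H(p)-\delta\le z\le2\delta$.*

*(ii) For $\tau\ge\frac14$ and $|x|\le R$, we have $\big|w(\tau,x)-|x|/2\big|\le\delta$.*

*(iii) For $\tau\ge\frac14$ and $|q|\le q_1$, the function $x\mapsto w(\tau,x)-qx$ is quasiconvex on $[-1,1]$.*

*Proof.* See Appendix C. ∎

### C. Step 3: Locate the Layer

For $\tau\in[\frac14,1]$ and $-q_1\le q<q'\le q_1$, define
$$m(\tau,q)=\min_{|x|\le1}\big(w(\tau,x)-qx\big),\qquad \xi_{q,q'}(\tau)=\frac{m(\tau,q)-m(\tau,q')}{q'-q}.$$
Every minimizer for $q$ lies weakly to the left of $\xi_{q,q'}$, and every minimizer for $q'$ lies weakly to its right. By quasiconvexity, $w_x\ge q$ on $(\xi_{q,q'},1)$ and $w_x\le q'$ on $(-1,\xi_{q,q'})$, almost everywhere.

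We use four of these curves, which are ordered because $m$ is concave in $q$:
$$\zeta_-=\xi_{-q_2,-q_3}\ \le\ a=\xi_{-1/20,\,0}\ \le\ b=\xi_{0,\,1/20}\ \le\ \zeta_+=\xi_{q_3,q_2}.$$
By Lemma 2, $|m|\le\delta$ and $m(\tau,q)-2\delta\tau$ is nonincreasing in $\tau$. Hence **each curve has supremum norm and total variation $O(\delta)$**.

Call $(a,b)$ the *core*, and call $(-1,\zeta_-)$ and $(\zeta_+,1)$ the *tails*. The curves are continuous, so the slope bounds pass to $\partial w$. Thus $|p|\le\frac1{20}$ in the core, $p\le-q_3$ in the left tail, and $p\ge q_3$ in the right tail.

A sampling time $\tau\ge\frac14$ is *exceptional* if $b-a\le6h$ and $\zeta_+-\zeta_-\ge Kh/5$.

**Lemma 3 (Thin cores give thin layers).** *There are $O(\delta/h)$ exceptional times.*

*Proof.* See Appendix D. ∎

Let $\lambda$ be either player's output at a node, and put $s_u=|u|\lambda_u/\gamma$. An opponent who plays $u$ then moves at expected speed $\gamma s_u$. By (3),
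$$s_u\ge(1-p\operatorname{sgn}u)^{-1}-O(\delta).$$
In the tails, the numbers $\gamma/d_u(p)$ sum to $3/(4(1-p^2))\ge1-4K^{-2}$. Since $\lambda$ sums to one, (3) also gives
$$s_u\le(1-p\operatorname{sgn}u)^{-1}+11/K+O(\delta)$$
there. With $e_0=10^{-3}$, we obtain
$$\begin{aligned}&s_u\ge\tfrac23-e_0&&\text{everywhere},\\ &s_u\ge\tfrac{20}{21}-e_0&&\text{in the core},\\ &|s_u-\tfrac23|\le e_0&&\text{in a tail, if }u\text{ points toward the core},\\ &|s_u-2|\le e_0&&\text{in a tail, if }u\text{ points away from it}.\end{aligned}\tag{4}$$

### D. Step 4: Design the Deviations

**Blocks.** Divide $t\in[0,\frac34]$ into consecutive blocks of $N$ stages, omitting an incomplete last block. A block is *regular* if the variations of the four curves on it sum to at most $h/2$ and it contains a nonexceptional sampling time. By Step 3 there are $O(\delta/h)$ irregular blocks, of total duration $O(N\delta)$.

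At the start of each block, let $n_0$ be an integer nearest to $(a+b)/(2h)$, and set
$$n_+=\lceil\zeta_+/h\rceil+1,\qquad n_-=\lfloor\zeta_-/h\rfloor-1.$$
We identify the state $nh$ with the site $n$. Throughout a regular block, the sites of $(-1,1)$ with $n\ge n_+$ or $n\le n_-$ lie in the tails.

A regular block is *wide* if $b-a\ge5h$ at its start, and *narrow* otherwise. In a wide block, the sites $n_0\pm1$ stay in the core. In a narrow block, $b-a\le6h$ throughout, so its nonexceptional time gives
$$n_+-n_-\le K/5+5\le K/4.\tag{5}$$

**Potentials.** Let $\psi:\mathbb Z\to\mathbb R$. If the deviating player uses $u$ at site $n$, the expected stage cost plus the expected increment of $h\psi$ equals $\gamma h\Gamma$, where
$$\Gamma=1-s_u\Big(1-\frac{\psi(n+u)-\psi(n)}{|u|}\Big).\tag{6}$$

Each rule below has a *base* site, at which $\psi=0$. Away from the base, the deviator plays the unit action that points toward it. Unless stated otherwise, each unit step away from the base raises $\psi$ by $\frac34$ for player 1 and lowers it by $1$ for player 2. A move toward the base along such an edge gives $\Gamma\le1-\frac74(\frac23-e_0)<-\frac1{15}$ for player 1, and $\Gamma=1$ for player 2. It remains to check the other moves.

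**Wait (either player).** The base is $n_+$, the action there is $+1$, and $\psi(n_++1)=\frac12$. In a regular block, (4) gives $|\Gamma|\le\frac32e_0$ at $n_+$ and at $n_++1$. So at all sites, $\Gamma\le\frac32e_0$ for player 1 and $\Gamma\ge-\frac32e_0$ for player 2.

**Trap (player 1).** The base is $n_0$, the action there minimizes $\Gamma$, and $\psi(n_0\pm1)=\frac18$. In a wide block, at $n_0\pm1$,
$$\Gamma\le1-\tfrac98(\tfrac{20}{21}-e_0)<-\tfrac1{15}.$$
Suppose that all four actions at the base had $\Gamma>-\frac1{15}$. Since $\psi(n_0\pm K)\le\frac34K$, we would have $\frac78s_{\pm1}<\frac{16}{15}$ and $\frac14s_{\pm K}<\frac{16}{15}$. Then
$$1=\sum_u\lambda_u<\tfrac38\cdot\tfrac{16}{15}\big(\tfrac{16}7+\tfrac8K\big)<1,$$
which is impossible. So $\Gamma\le-\frac1{15}$ at all sites in a wide block.

**Overshoot (player 2, narrow blocks).** The base is $n_+$, the action there is $-K$, and $\psi$ is constant on $[n_+-K,n_-]$. For $n_+-K\le n<n_-$, (4) gives $\Gamma\ge\frac13-e_0$. By (5), $\psi(n_+-K)\ge-K/4$, so at the base
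$$\Gamma\ge1-\tfrac54(\tfrac23+e_0)>\tfrac1{15}.$$
Hence $\Gamma\ge\frac1{15}$ at all sites.

### E. Step 5: Certify the Gap

*Proof of Theorem 1.* Against $\nu$, player 1 uses Wait on narrow blocks and Trap on all others. Against $\mu$, player 2 uses Overshoot on narrow blocks and Wait on all others. These are admissible feedbacks, because the classification of the blocks is deterministic.

In both plays the state stays within $O(\delta)$ of the origin, since the bases do and $Kh=O(\delta)$. The estimates of Step 4 therefore apply. On irregular blocks, $|\Gamma|=O(1)$.

By (5), the potential of player 1 is always $\frac34|n-n_0|+O(1)$. That of player 2 is always $-|n-n_+|+O(1)$. There are at most $1/(Nh)$ blocks, and the curves have total variation $O(\delta)$. The changes in $h\psi$ at block boundaries thus total $O(N^{-1}+\delta)$. The first and last values of $h\psi$ are $O(\delta)$.

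After the last block, each deviator follows Proposition 1 with $r_*=\delta$. At that time $\tau\ge\frac14$, so $r(\tau)=\delta$. Since $h\le\delta^2$, the remaining cost is at most $O(\delta)$ in the first play and at least zero in the second.

Let $T_w$ and $T_n$ be the total durations of the wide and narrow blocks. Summing (6) gives
$$\inf_\alpha J(\alpha,\nu)\le\gamma\big(-\tfrac1{15}T_w+\tfrac32e_0T_n\big)+O(N^{-1}+N\delta),$$
$$\sup_\beta J(\mu,\beta)\ge\gamma\big(\tfrac1{15}T_n-\tfrac32e_0T_w\big)-O(N^{-1}+N\delta).$$
Since $T_w+T_n=\frac34-O(N\delta)$ and $\gamma>0.37$,
$$\operatorname{Gap}(\mu,\nu)\ge0.018-O(N^{-1}+N\delta).$$
This exceeds $1/100$ when $N$ is large and $\delta$ is then small. ∎

**Remark 1 (Switching and smoothing).** By (3), every exact local saddle point is completely mixed. A matrix game with this property has a unique saddle point [14]. So whenever $w\in C^{1,2}$, the feedback is continuous and has no switching surface. Also, entropy regularization of the local games at a sufficiently small temperature, with $w$ unchanged, gives an $\eta$-output. Neither the absence of switching nor this smoothing removes the gap.

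## V. Rapidly Varying Diffusion Designs

The bound on $\operatorname{Lip}\Sigma$ in Theorem 1 cannot be replaced by an arbitrary constant, even among the designs of size $O(h)$ considered in [1].

**Theorem 2 (Sharpness).** *Let $L\ge3$ and $(L+1)h\le\frac1{10}$. There is a design with $\|\Sigma\|_\infty=O(Lh)$ and $\operatorname{Lip}\Sigma=O(L)$, and a solution $w$ of (2), for which Algorithm 1 in $\mathbf G$ gives*
$$\operatorname{Gap}\le K^2/L+Lh.$$
*The solution is $C^1$ on the reachable region, and $w_{xx}$ exists wherever $\Sigma\ne0$.*

*Proof.* See Appendix E. ∎

**Remark 2 (Nature of the design).** The design writes the strategies of Proposition 1 into the local games through spikes at the sampling times. Its square root is not Lipschitz. It marks the limit of Theorem 1 and is not a general synthesis method.

## VI. Conclusion

In the game $\mathbf G$, every small and slowly varying diffusion leaves the feedback of [1] exploitable by a constant on fine equispaced partitions. The threshold on the Lipschitz constant of the design is of order one. We have not optimized $K$ or $\eta$, and the proof gives a very small $\eta$. A guarantee for all games with bounded Lipschitz data requires either designs outside this class or a different way to extract strategies, such as a guide or proximal aiming.

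## Appendix A: Proof of Proposition 1

Reachable states satisfy $|x|\le K$, and there $g=P_{1/10}$. If either player uses $\lambda^p$, then (1) gives $\mathbb E[\gamma-|f|+pf]=H(p)$ against every action.

(i) Let $p=P_r'(x)$. By strong concavity,
$$qx+r(\tfrac14-q^2)\le P_r(x)-r(q-p)^2\qquad(|q|\le\tfrac12).$$
For $r\le r'\le r+\kappa h$, it follows that
$$P_{r'}(x+hf)\le P_r(x)+hpf-hH(p)+\max_q\big[(K+1)h|q-p|-r(q-p)^2\big].$$
The last term is at most $K^2h^2/r_*$. Add the stage cost, take expectations, and sum over at most $1/h$ stages.

(ii) In the earlier phase, $H(p)=0$ and $|x+hf|/2\ge|x|/2+hpf$. So the accumulated cost plus $|x|/2$ is a submartingale. In the later phase, the definition of $P$ gives
$$P_{r+\kappa h}(x+hf)\ge P_r(x)+hpf-hH(p).$$
So the accumulated cost plus $P_{r(\tau)}(x)$ is a submartingale. The inequality $P_r(x)\ge|x|/2\ge0$ joins the two phases. ∎

## Appendix B: Proof of Lemma 1

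Since $(A\lambda)_u=\gamma-d_u\lambda_u$, a probability vector satisfies (3) if $A\lambda\le O(\delta)$. It also does if $A\lambda\ge H(p)-O(\delta)$. Indeed, then $\lambda\le\lambda^p+O(\delta)$, and both vectors sum to one, so $\lambda=\lambda^p+O(\delta)$.

Because $\gamma\le d_u\lambda_u^p\le\frac43\gamma$, (3) implies $\lambda^p\le2\lambda$. It also bounds every entry of $\lambda$ below by an absolute constant.

(i) Put $Q=A+B$, so that $|\mu^\top Q\nu-z|\le\delta$. If $B\ge0$, then $\mu^\top A\le3\delta$, and $\mu$ satisfies (3). The entries of $Q\nu$ are at least $z-\delta$, and their $\mu$-average is at most $z+\delta$. Each is therefore $z+O(\delta)$, which gives $A\nu\le O(\delta)$.

If $B\le0$, then $A\nu\ge H(p)-2\delta$, and $\nu$ satisfies (3). Averaging with $\nu$ in the same way gives $\mu^\top A\ge\mu^\top Q\ge H(p)-O(\delta)$.

(ii) Let $B\ge0$, and let $\mu$ be optimal in $A+(1+\theta)B$. Then $\mu^\top A\le2\delta$, so $\lambda^p\le2\mu$. With $k=\theta/3$,
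$$\mu'=(1-k)\mu+k\lambda^p\le(1+k)\mu\le(1-k)(1+\theta)\mu.$$
Hence $\mu'^\top(A+B)\le(1-k)z+kH(p)$. For $B\le0$, an optimal column strategy has $A\nu\ge H(p)-\delta$. The same mixture then gives $(A+B)\nu'\ge(1-k)z+kH(p)$.

(iii) Let $\mu$ be optimal in $A+B$. Then $d_u(p)\mu_u\ge\gamma-2\delta$ and
$$(\mu^\top B)_u\le d_u(p)\mu_u\le\tfrac{21}{20}|u|\mu_u.$$
Since $|u|\lambda^q_u\le2\gamma$, we have $\lambda^q\le3\mu$. Put $k=\frac12(\frac14-q^2)\le\frac18$ and $\mu'=k\mu+(1-k)\lambda^q\le3\mu$. Against $\mu'$, column $u$ of $A(q)+\frac k7B$ pays at most
$$k\big(\gamma-\tfrac12|u|\mu_u\big)+(1-k)H(q)+\tfrac{9k}{20}|u|\mu_u\le k\gamma+\tfrac78H(q)=\tfrac12H(q).\qquad∎$$

## Appendix C: Proof of Lemma 2

*Step 1: sign changes.* Fix $q,c\in\mathbb R$ and $\tau_0\in(0,1]$. Put $Z=w-qx-\tau H(q)-c$ on $[0,\tau_0]\times\mathbb R$. We claim that every connected component of $\{Z>0\}$ meets $\{\tau=0\}$.

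Otherwise, for small $\beta>0$, the function $Z-\beta e^{(K+1)\tau}(1+x^2)$ attains a positive maximum over that component. We have
$$|G(\tau,x,q+p,M)-H(q)|\le K|p|+\eta|M|/2.$$
The subsolution inequality, which also holds for one-sided maxima at $\tau_0$, then gives $(K+1)(1+x^2)\le2K|x|+\eta$. This is false. The same argument applies to $\{Z<0\}$.

Thus each point at time $\tau_0$ with $Z\ne0$ is joined to time zero by a path of constant sign. Paths of opposite signs are disjoint, so their endpoints keep their order. Every alternating sign pattern of $Z(\tau_0,\cdot)$ therefore occurs in $Z(0,\cdot)$.

Take $q=\pm\frac12$ and let $c$ vary. Since $g-x/2$ is nonincreasing and $g+x/2$ is nondecreasing, the same holds for $w(\tau,\cdot)$. Hence $w$ is $\frac12$-Lipschitz in $x$.

*Step 2: barriers.* For every $c\in\mathbb R$,
$$g(x+c\tau)-\tau\Big(\frac{c^2}{4\kappa}+\frac\kappa4+\delta\Big)\le w(\tau,x)\le g(x)+\delta\tau.\tag{7}$$
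Indeed, $cp-c^2/(4\kappa)-\kappa/4\le H(p)\le0$ for $|p|\le\frac12$, and $\frac52\eta<\delta$. After mollifying $g$, the two bounds are therefore a strict classical subsolution and supersolution. The penalty of Step 1 gives the comparison.

*Step 3: upper bound on $w_\tau$.* Let $\varphi(s,y)=2\delta s+y^2/(4\delta s)$. We claim that
$$w(\tau,x)-w(\tau',x')\le\varphi(\tau-\tau',x-x')\qquad(0\le\tau'<\tau<1).\tag{8}$$
For $\tau'=0$, this follows from (7) and $|y|/2\le\delta s/4+y^2/(4\delta s)$.

Suppose that (8) fails. Subtract $\beta\sqrt{1+x^2}+\beta/(1-\tau)$ from the difference of its two sides. For small $\beta$, a positive maximum is attained with $\tau'>0$. By uniform continuity, $s=\tau-\tau'\ge s_0>0$ there, with $s_0$ independent of $\beta$. Put
$$p=\frac{x-x'}{2\delta s},\qquad z=\varphi_s=2\delta-\delta p^2.$$
Step 1 gives $|p|\le\frac12$. Hence $|x-x'|\le s$ and $z-H(p)\ge\delta$.

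We use the theorem of sums [13, Theorem 3.2]. At a local maximum of $w_1(y_1)-w_2(y_2)-\Psi(y_1,y_2)$ with $\Psi\in C^2$, and for each $\varepsilon>0$, it provides a limiting superjet $(D_1\Psi,\mathbf X)$ of $w_1$ and a limiting subjet $(-D_2\Psi,\mathbf Y)$ of $w_2$ such that
$$\operatorname{diag}(\mathbf X,-\mathbf Y)\preceq D^2\Psi+\varepsilon(D^2\Psi)^2.$$
Apply it in the variables $(\tau,x)$ with $\varepsilon$ small, and keep the spatial entries $X,Y$. With $\Lambda=2\varphi_{yy}=1/(\delta s)$, we obtain
$$z\le G(\tau,x,p,X)+O(\beta),\qquad z\ge G(\tau',x',p,Y),$$
$$X\alpha^2-Y\alpha'^2\le\Lambda(\alpha-\alpha')^2\qquad(\alpha,\alpha'\in\mathbb R).$$

For small $\beta$, the first inequality forces $X\ge\delta/\eta$. Taking $\alpha'=0$ gives $X\le\Lambda$. Thus $\theta=X/\Lambda$ lies in $[\delta^2s_0/\eta,1]$. Taking $(\alpha,\alpha')=(1+\theta,1)$ gives $Y\ge(1+\theta)X$.

Set $B=\frac12X\Sigma(\tau',x')$. Then $\operatorname{val}(A(p)+(1+\theta)B)\le z$, so Lemma 1(ii) yields
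$$\operatorname{val}(A(p)+B)\le z-\theta\delta/3.$$
Replacing $\Sigma(\tau',x')$ by $\Sigma(\tau,x)$ changes each entry of $B$ by at most $\eta sX=\eta\theta/\delta$. Therefore
$$\theta(\delta/3-\eta/\delta)\le O(\beta).$$
Since $\eta\le\delta^2/6$, this fails as $\beta\to0$. This proves (8).

*Step 4: lower bound on $w_\tau$.* Repeat Step 3 for $-w$, with
$$\varphi(s,y)=(\kappa/4+\delta)s+y^2/(4\kappa s).$$
The case $\tau'=0$ is the lower barrier in (7). Now $p=-(x-x')/(2\kappa s)$, $z=H(p)-\delta$ and $\Lambda=1/(\kappa s)$. The viscosity inequalities read
$$z\ge G(\tau,x,p,X)-O(\beta),\qquad z\le G(\tau',x',p,Y),$$
and the quadratic inequality holds for $(-X,-Y)$. So $X\le-\delta/\eta$ and $Y\le(1+\theta)X$, where $\theta=|X|/\Lambda\le1$. Lemma 1(ii) with $B\le0$ gives $\theta(\delta/3-\eta/\kappa)\le O(\beta)$, again a contradiction.

Taking $x=x'$ in the two inequalities shows that $w$ is Lipschitz and $w_\tau\le2\delta$. At a point of differentiability, take $x-x'=-2\kappa w_xs$ in the second inequality and let $s\to0$. This gives $w_\tau\ge H(w_x)-\delta$. The constraints in (i) define a closed convex set, so they pass to $\partial w$.

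*Step 5: parts (ii) and (iii).* The solutions for all admissible designs are equi-Lipschitz, and $|G(\tau,x,p,M)-H(p)|\le\eta|M|/2$. By compactness and stability, they converge locally uniformly as $\eta\to0$, uniformly over the designs. The limit is the unique viscosity solution of $w^0_\tau=H(w^0_x)$ with datum $g$. The Hopf–Lax formula gives
$$w^0(\tau,x)=\max_{|c|\le\kappa}\Big[g(x+c\tau)-\tau\Big(\frac{c^2}{4\kappa}+\frac\kappa4\Big)\Big]=P_{1/10-\kappa\tau}(x)\qquad(|x|\le R).$$
This equals $|x|/2$ for $\tau\ge\frac14$, which proves (ii).

Suppose that (iii) fails. Then $w(\tau,x)-qx-c$ has the signs $(-,+,-)$ on $[-1,1]$ for some $c\le1+\delta$. At $x=\pm R$, part (ii) gives $w-qx\ge2-\delta>c$. There are thus four sign changes. But $g-qx$ has at most three intervals of monotonicity, which contradicts Step 1. ∎

## Appendix D: Proof of Lemma 3

Fix an exceptional time $\tau\le1-h$.

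*Step 1: a point of large curvature.* Put $\bar x=(a+b)/2$. The definitions of $a$ and $b$, together with $b-a\le6h$, give
$$w(\tau,x)\ge m(\tau,0)+\tfrac1{20}(|x-\bar x|-3h)\qquad(|x|\le1).$$
Let $\phi(x)=(x-\bar x)^2/(280h)$ for $|x-\bar x|\le7h$, and $\phi(x)=\frac1{20}(|x-\bar x|-\frac72h)$ otherwise. The minimum of $w(\tau,\cdot)-\phi$ on $[-1,1]$ is at most $m(\tau,0)$. It is therefore attained at some $x_0$ with $|x_0-\bar x|<7h$.

Since $w_\tau\le2\delta$, we have $G(\tau,x_0,\phi',\phi'')\le2\delta$. To see this, minimize
$$w(\tau',x)-\phi(x)+(x-x_0)^4+j(\tau'-\tau)^2$$
near $(\tau,x_0)$, apply the supersolution inequality, and let $j\to\infty$. Here $|\phi'(x_0)|\le\frac1{20}$ and $\phi''(x_0)=1/(140h)$. So Lemma 1(iii) applies to $B=\Sigma(\tau,x_0)/(280h)$.

*Step 2: a decrease within one stage.* Either $\zeta_+-b\ge Kh/11$ or $a-\zeta_-\ge Kh/11$. The cases are mirror images, and we treat the first. On $[0,1]\times[0,K/11]$, define
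$$\omega(s,y)=h^{-1}w(\tau+hs,\,b(\tau)+hy).$$
It solves $\omega_s=\operatorname{val}\big(A(\omega_y)+\omega_{yy}\Sigma/(2h)\big)$. It also satisfies $\omega_s\le2\delta$ and $0\le\omega_y(0,\cdot)\le q_2$. On this rectangle, the Lipschitz bound on the design gives $\Sigma/(2h)\le140B+O(\eta)$.

Let $\Phi'(y)=q_1\tanh((y-1)/4000)$. Then $0\le\Phi''\le(\frac14-\Phi'^2)/1960$, so Lemma 1(iii) gives
$$\operatorname{val}\big(A(\Phi')+\Phi''\Sigma/(2h)\big)\le\tfrac12H(q_1)+O(\eta).$$
Moreover, $\Phi'<0$ on $[0,1)$ and $\Phi'\ge q_2+\frac12K^{-2}$ on $[K/12,K/11]$. Hence $D=\max_y(\omega(0,y)-\Phi(y))$ exceeds both endpoint values by at least $2c$, for an absolute constant $c>0$. Decrease $c$ so that also $\frac12H(q_1)\le-2c$.

For small $\delta$ and $\eta$, the function $\Phi(y)+D-cs$ is a strict classical supersolution. It dominates $\omega$ on the parabolic boundary, and hence on the rectangle. At a point $y_*$ where $D$ is attained, we conclude that
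$$\omega(1,y_*)\le\omega(0,y_*)-c.$$
In either case, $w$ decreases by at least $ch$ at a point within $Kh/10$ of $b(\tau)$.

*Step 3: counting.* Define
$$\mathcal E(\tau)=\int_{-K}^Kw(\tau,b(\tau)+hy)\,dy.$$
By Lemma 2(ii), $\mathcal E=O(\delta)$. For any sampling time $\tau\in[\frac14,1-h]$, the function
$$y\mapsto h^{-1}\big[w(\tau+h,b(\tau)+hy)-w(\tau,b(\tau)+hy)\big]$$
is $1$-Lipschitz and at most $2\delta$. If $\tau$ is exceptional, it is at most $-c$ somewhere in $[-K/10,K/10]$. Consequently,
$$\mathcal E(\tau+h)-\mathcal E(\tau)\le4K\delta h+K|b(\tau+h)-b(\tau)|-c^2h\,\mathbf 1_{\{\tau\text{ exceptional}\}}.$$
Sum over $\tau$ and use the variation bound on $b$. This gives $O(\delta/h)$ exceptional times. The time $\tau=1$ adds at most one, and $h\le\delta$. ∎

## Appendix E: Proof of Theorem 2

*Step 1: the design.* Let $\tau_*$ be the largest multiple of $h$ with $r_*=\frac1{10}-\kappa\tau_*\ge Lh$. Then $r_*\le(L+1)h$.

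Fix a Lipschitz function $\chi_0:\mathbb R\to[0,6]$ that vanishes on $(-\infty,0]$ and satisfies $\chi_0(j)=6$ and $\int_{j-1}^j\chi_0=1$ for all integers $j\ge1$. Triangular spikes give such a function. Put $\chi(\tau)=\chi_0((\tau-\tau_*)/h)$, and define
$$\rho(0)=\tfrac1{10},\qquad \rho'=\kappa(\chi-1).$$
At sampling times, $\rho$ equals the function $r$ of Proposition 1. For $\tau\ge\tau_*$, we have $2h\le\rho\le(L+2)h$.

Let $p=P_{\rho(\tau)}'(x)$, and let $p_*$ be the projection of $x/h+\frac12$ onto $[-\frac12,\frac12]$. Set
$$\Sigma_{uv}=4\kappa\rho\chi\Big[\tfrac14-p^2+\tfrac16(\operatorname{sgn}u-p)(p_*-p)\Big].$$
This is nonnegative because $|p_*-p|\le4(\frac14-p^2)$. Indeed, $|p_*-p|=\frac12-|p|$ outside $(-h,0)$, and $|p|\le\frac14$ inside that interval.

The design vanishes for $\tau\le\tau_*$ and for $|x|\ge\rho$. The bounded functions $\chi,p,p_*$ are $O(1/h)$-Lipschitz, and $\rho$ is $O(1)$-Lipschitz. This gives the stated bounds on $\Sigma$.

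*Step 2: the solution.* Take $w=P_{\rho(\tau)}(x)$ for $|x|\le1$. Elsewhere take the first-order solution $w^0$ of Appendix C. The two agree near $|x|=1$. Where $|x|\ge\rho$, we have $\Sigma=0$ and $w_\tau=H(w_x)$.

Where $|x|<\rho$, we have $w_{xx}=1/(2\rho)$. With $\hat p=p+\frac\chi6(p_*-p)$, the local matrix is
$$Q_{uv}=A_{uv}(p)+\kappa\chi(\tfrac14-p^2)+d_u(p)(\lambda_u^{\hat p}-\lambda_u^p).$$
Since $d_u(p)\lambda_u^p$ does not depend on $u$, every entry of both $(\lambda^p)^\top Q$ and $Q\lambda^{\hat p}$ equals
$$H(p)+\kappa\chi(\tfrac14-p^2)=w_\tau.$$
Thus $w$ solves (2), and $(\lambda^p,\lambda^{\hat p})$ is a saddle point. It is completely mixed, so every optimal strategy must equalize. The diagonal form of $A(p)$ makes the equalizers unique.

*Step 3: the gap.* At sampling times, $\hat p=p$ for $\tau\le\tau_*$ and $\hat p=p_*$ for $\tau>\tau_*$. On $h\mathbb Z$, we have $p_*=\frac12$ for $x\ge0$ and $p_*=-\frac12$ for $x<0$. Algorithm 1 therefore plays exactly the two strategies of Proposition 1, and
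$$\operatorname{Gap}\le P_{r_*}(0)+K^2h/r_*\le Lh+K^2/L.\qquad∎$$
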